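# Welfare Maximization by Redistribution Alone: Learning the Second Welfare Theorem in Markov Exchange Economies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a planner who maximizes social welfare in a Markov exchange economy without knowing the agents' utilities and without controlling their trades. At each step the planner divides the supply of $L$ goods among $N$ agents and takes one of $B$ actions, which drives a public state with $S$ values. The agents trade to a competitive equilibrium, possibly selected by an adversary. The planner sees the prices, the final bundles, and unbiased noisy ratings.

For arbitrary continuous concave utilities with values in $[0,1]$, we show that the planner can compete with a fully informed dictator. For fixed $L$, the regret over $K\ge H^3S^3B$ episodes of length $H$ is $\widetilde{\mathcal O}(N\sqrt{H^3SBK})$. Up to logarithms, this matches a lower bound that holds even for known utilities. For general $L$, a second variant has $\sqrt K$ regret with polynomial dependence on all parameters and runs in polynomial time. Neither variant computes an equilibrium.

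Under adversarial selection, two weaker planners fail. One that sees only utilities has linear regret for exponentially many episodes in $L$. One that assigns only income shares has linear regret forever.

## 1. Introduction

The second welfare theorem says that a planner can reach a social optimum by redistributing endowments and letting the agents trade. The textbook objection is that choosing the transfers requires knowing everyone's preferences (Mas-Colell et al., 1995, Chapter 16). We ask whether the planner can learn the transfers from the market's response to them.

Liu et al. (2022) introduced the *Markov exchange economy* (MEE) to study a planner who steers self-interested agents toward high welfare. In their online algorithm, however, the learner itself chooses the prices and every agent's bundle, by calling an equilibrium oracle on estimated utilities. Its regret also grows with the eluder dimension of a known utility class. This leaves open the case in which the agents do the trading and the planner has no model of them.

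For example, consider a water authority that issues tradable quotas for water and pumping energy to farms. It also operates a reservoir, which affects future supply. It sees quota prices, final holdings and noisy yields. It does not know the farms' yield functions, and it cannot stop them from reselling their quotas. This leads to the following question.

*Can a planner who only redistributes, and who knows only that utilities are concave, learn to maximize welfare as fast as a planner who knows the utilities and dictates consumption?*

There are three obstacles. First, equilibrium welfare need not be concave, continuous or single-valued in the endowments. Second, the planner cannot evaluate an allocation of its choice, because the agents trade away from it. Third, prices reveal the direction of an agent's marginal utility but not its size, and an experiment meant to measure the size also moves the prices.

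We answer the question affirmatively, up to logarithms, for a finite public state space and a fixed number of goods. Our planner attaches a utility target to each endowment. If the market meets the targets, the planner keeps the resulting allocation, whose utilities it can secure again by issuing it as the endowment. If some agents fall short, the price vector gives each of them a cutting plane. The planner makes progress whichever equilibrium is selected.

**Contributions.** Our first result is a regret bound of $\widetilde{\mathcal O}(N\sqrt K)$ for a single market with fixed $L$, which is optimal in both $N$ and $K$. Thus the number of rounds needed for a given per-capita loss grows only polylogarithmically with the population. Our second is a polynomial-time algorithm with regret $\widetilde{\mathcal O}(\mathrm{poly}(N,L)\sqrt K)$. Both extend to unknown Markov dynamics, where the first attains the minimax rate. Finally, we show that the problem becomes intractable if the planner sees only utilities or can assign only income shares.

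### 1.1. Related Work

**Learning in exchange economies.** Guo et al. (2022) and Liu et al. (2022) let the learner set allocations and prices, and assume a known utility class. Their regret differs from ours, so the bounds are not directly comparable. Our planner has unrestricted lump-sum transfers and a finite public state space, whereas Liu et al. allow general states. In return, we need no control over trades, no utility class and no equilibrium oracle, and our benchmark is first-best welfare. The oracle is a serious requirement, since computing equilibria is PPAD-hard even for separable concave utilities (Chen et al., 2009).

**Adaptive planning.** Classical planning procedures ask agents to report marginal rates of substitution (Drèze & de la Vallée Poussin, 1971). Carvajal & Polemarchakis (2005) show that finite market data may not identify a Pareto improvement when markets are incomplete. Cesa-Bianchi et al. (2025) prove regret bounds for learning a tax rate, without market clearing. Zheng et al. (2021) train a tax planner in simulation.

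**Bandit optimization.** Bandit convex optimization (Fokkema et al., 2024) and sequential resource allocation (Fontaine et al., 2020) give feedback at the point the learner chooses, which a market does not. Roth et al. (2016) solve nonconcave leader–follower problems with an inner loop that induces a target response and an outer zeroth-order search. Our polynomial-time variant shares this architecture, but their leader posts prices, whereas ours faces prices set by the market. Paes Leme & Wong (2020) use cutting planes in the opposite direction, to find prices from demands. Other tools are credited where they are used.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\mathbf 1$ for the all-ones vector. Vector inequalities are coordinatewise. The letter $C$ denotes sufficiently large absolute constants. For a confidence level $\delta\in(0,1)$, set
$$\iota=2+\log_2(NLHSBK/\delta),\qquad \tau=1/(6K^2).$$

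## 2. Preliminaries

### 2.1. Markov Exchange Economy with Redistribution

There are $N\ge2$ agents, $L$ goods, $H$ steps, $S$ public states and $B$ planner actions. At step $h$ and state $s$, the supply is a known vector $\omega_h(s)\in[1,N]^L$. Agent $i$ has an unknown utility $u_h^{(i)}(s,\cdot):[0,1]^L\to[0,1]$, which is continuous and concave. We assume no smoothness or monotonicity.

The planner chooses strictly positive endowments $e_i\in(0,1]^L$ with $\sum_ie_i=\omega_h(s)$, together with an action $b$. The next state is drawn from an unknown kernel $P_h(\cdot\mid s,b)$. As in Liu et al. (2022), agents are myopic and their trades do not affect transitions.

When $(h,s)$ is fixed, we write $u_i$ and $\omega$, and define
$$\mathcal F=\Big\{x\in[0,1]^{NL}:\sum_ix_i\le\omega\Big\},\qquad W(x)=\sum_iu_i(x_i),\qquad W^\star=\max_{x\in\mathcal F}W(x).$$

**Definition 2.1 (Competitive Equilibrium).** A competitive equilibrium at $e$ is a pair $(x,p)$, with $x\in\mathcal F$, $p\ge0$ and $\|p\|_1=1$, such that each $x_i$ maximizes $u_i$ over $\{z\in[0,1]^L:p\cdot z\le p\cdot e_i\}$.

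Since endowments are strictly positive, an equilibrium exists by the Gale–Nikaidô–Debreu lemma (Debreu, 1959, Section 5.6). There may be many.

### 2.2. The Goal: First-Best Welfare

Let $V_h^\star$ be the optimal value function of the Markov decision process with kernels $P_h$ and rewards $W_h^\star(s)$. This is the expected welfare of a planner who knows everything and dictates consumption.

To *post* an allocation $y\in\mathcal F$, the planner picks $y^+\in[0,1]^{NL}$ with $y^+\ge y$ and $\sum_iy_i^+=\omega$. It then issues the endowments $e_i=(1-\tau)y_i^++\tau\omega/N$. We use equilibrium behavior only through feasibility and the following revealed-preference inequality.

**Lemma 2.2.** *Let $(x,p)$ be any equilibrium after $y$ is posted. For all $i$ and all $z\in[0,1]^L$,*
$$p\cdot z\le p\cdot y_i+\tau/N\quad\Longrightarrow\quad u_i(z)\le u_i(x_i)+\tau .$$
*In particular, $u_i(x_i)\ge u_i(y_i)-\tau$.*

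*Proof.* Since $p\cdot\omega\ge1$, we have $p\cdot(1-\tau)z\le(1-\tau)p\cdot y_i+\tau/N\le p\cdot e_i$. Hence $u_i(x_i)\ge u_i((1-\tau)z)\ge(1-\tau)u_i(z)\ge u_i(z)-\tau$. □

An informed planner can therefore approach $V^\star$ by redistribution alone, by posting maximizers of $W$.

## 3. Online Learning Algorithm

### 3.1. Setup and Learning Objective

**Online Learning Protocol.** Episode $k\in[K]$ starts at an arbitrary state $s_1^k$. At step $h$, the planner sees $s_h^k$ and chooses endowments and an action. The market returns an equilibrium $(x_h^k,p_h^k)$, whose selection may depend arbitrarily on the past and on the endowments. The planner observes this equilibrium and one rating per agent. A rating equals the agent's utility plus conditionally centered, 1-sub-Gaussian noise.

**Definition 3.1 (Regret).**
$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big(V_1^\star(s_1^k)-\sum_{h=1}^H\sum_{i=1}^Nu_h^{(i)}(s_h^k,x_{h,i}^k)\Big).$$

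### 3.2. Algorithm: Market-based Online Redistribution

Our algorithm, `MOR`, runs a separate redistribution procedure at each pair $(h,s)$ and chooses actions by a planning step. A *round* of a procedure is one visit to its pair. The *loss* of a round with equilibrium allocation $x$ is $W^\star-W(x)\ge0$.

A *plan* is a pair $(x,v)$ with $x\in\mathcal F$ and $0\le v_i\le u_i(x_i)$ for all $i$. Its *value* is $\sum_iv_i$ and its *gap* is $W^\star-\sum_iv_i$.

**Testing Step.** The subroutine `TEST`$(y,t,\varepsilon)$ takes $y\in\mathcal F$, targets $t\in(-\infty,2]^N$ and a tolerance $\varepsilon\in(0,N]$. Let $\eta$ be the largest power of two not exceeding $\varepsilon/(6N\iota)$.

1. Set $v=0$. Post $y$ and record the price $p$.
2. For each stage $\Delta=1,\frac12,\frac14,\dots,\eta$:
   - For $\lceil C\iota/\Delta^2\rceil$ rounds, post the allocation that the market returned in the preceding round. Let $\widehat v_i$ be agent $i$'s mean rating over these rounds.
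   - Set $v_i\leftarrow\max\{v_i,\widehat v_i-\Delta\}$ and $I_\Delta=\{i:t_i>\widehat v_i+\Delta\}$.
   - If $\Delta|I_\Delta|\ge N\eta$, *reject* and return $(I_\Delta,p)$.
3. If no stage rejects, *accept* and return $(x',v)$, where $x'$ is the last allocation.

**Redistribution Step.** A *halving routine with coefficient $D\ge N^2$* turns a plan with gap at most $\Gamma$ into one with gap at most $\Gamma/2$, at total loss at most $D/\Gamma$. We build two such routines from `TEST`.

- `HALVE-A` (Appendix B) is for many agents. It guesses the sign and scale of each agent's utility change, and then cuts for many agents at once.
- `HALVE-G` (Appendix C) is for many goods. It searches the frontier of attainable utility vectors, and spends fewer samples on worse points.

The procedure starts with the plan $(0,0)$ and runs phases $\Gamma=N,N/2,N/4,\dots$. Each phase calls the halving routine and then posts the resulting allocation for $\lceil D/\Gamma^2\rceil$ rounds. Put $A=9\sqrt D$.

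**Planning Step.** We use the bonus of Lee & Oh (2025). Set
$$\lambda=\min\{1/2,\ \iota\sqrt{HSB/K}\},\qquad c=CH\iota/\lambda,\qquad a=A/N+C\sqrt\iota .$$
Before episode $k$, let $n_h(s)$ and $n_h(s,b)$ be the visit counts, replaced by 1 if they are zero. Let $\widehat P_h$ be the empirical kernel, arbitrary where there is no data. Let $\widehat r_h(s)$ be the mean of all ratings at $(h,s)$, or 1 if there are none. With $V^k_{H+1}=0$, compute
$$r_h^k(s)=\min\{1,\ \widehat r_h(s)+a/\sqrt{n_h(s)}\},$$
$$V_h^k(s)=\max_b\,\min\{H,\ r_h^k(s)+\widehat P_hV_{h+1}^k(s,b)+c/n_h(s,b)\}.$$
The policy $\pi^k$ takes a maximizing action.

### 3.3. Main Theoretical Results for Online Learning

Both theorems hold for every economy of Section 2.1 and every equilibrium selection.

**Theorem 3.2 (Learning to Redistribute).** *With probability at least $1-\delta/2$, for every $(h,s)$ and $n\le K$, the total loss in the first $n$ rounds at $(h,s)$ is at most $A\sqrt n$, where*
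$$A\le N(C\iota)^{2L+5}\ \text{ with }\texttt{HALVE-A},\qquad A\le(NL\iota)^C\ \text{ with }\texttt{HALVE-G}.$$
*On the same event, the second variant uses $(NL\iota)^C$ real arithmetic operations per round.*

**Theorem 3.3 (Regret of `MOR`).** *With probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le C\Big(AH\sqrt{SK}+N\iota\sqrt{H^3SBK}+N\iota^2H^3S^2B\Big).$$
*In particular, for fixed $L$ and $K\ge H^3S^3B$, the first variant has regret $\widetilde{\mathcal O}(N\sqrt{H^3SBK})$.*

The proofs are in Appendices A–D. Scaling a utility by a weight in $(0,1]$ does not change the equilibria, so both theorems also cover weighted welfare.

## 4. Lower Bounds

The first theorem shows that the rates for fixed $L$ are optimal up to logarithms. Its second part follows directly from Domingues et al. (2021).

**Theorem 4.1 (Optimal Rates).** *Fix any $L$ and any planner.*

*(i) If $S=B=H=1$ and $N$ is even, some economy with linear utilities gives expected regret at least $N\sqrt K/16$.*

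*(ii) Suppose $S\ge6$, $B\ge2$, $K\ge HSB$, and $S=3+(B^d-1)/(B-1)$ for an integer $d\le H/3$. Then some economy with known utilities gives expected regret at least $N\sqrt{H^3SBK}/(48\sqrt6)$.*

The second theorem shows that the planner cannot treat the market as a black box. It also shows that the composition of the transfers matters.

**Theorem 4.2 (Observations and Instruments).** *Let $N=2$, $S=B=H=1$ and $\omega=\mathbf 1$, and let $L$ be even. There is a family of economies with monotone piecewise-linear concave utilities, each with an equilibrium selection, such that the following hold for planners that distribute the whole supply.*

*(i) A planner that observes both utilities exactly, but neither prices nor bundles, has expected regret at least $K/40$ on some member, whenever $K\le\frac12\exp(L/100)$.*

*(ii) A planner restricted to income shares, $e_i=m_i\omega$, has regret at least $K/20$ on every member, even if it knows the utilities.*

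The proofs are in Appendix E.

## 5. Discussions and Conclusions

In this model, the information that the second welfare theorem requires can be learned from the market. With a fixed number of goods and many episodes, unknown preferences and uncontrolled trade raise the minimax regret by only logarithmic factors.

The results assume a finite public state space, unrestricted transfers in kind, exact market equilibria and nonstrategic ratings. We have not obtained linear dependence on $N$ and polynomial dependence on $L$ at the same time. Whether regret $\widetilde{\mathcal O}(N\,\mathrm{poly}(L)\sqrt K)$ is possible remains open.

## A. Proof of Theorem 3.2

Let $\mathcal E$ be the event that, for every $(h,s)$, every agent and every block of $n$ consecutive rounds, the mean noise is at most $C'\sqrt{\iota/n}$ in absolute value. For a suitable absolute constant $C'$, the Azuma–Hoeffding inequality and a union bound give $\Pr(\mathcal E)\ge1-\delta/4$.

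We choose the constant in `TEST` so that, on $\mathcal E$, the mean noise in stage $\Delta$ is at most $\Delta/2$ in absolute value. Appendices A–C work on $\mathcal E$. All loss bounds include calls that are interrupted by the end of the horizon.

**Lemma A.1 (Guarantees of `TEST`).** *Let $g=\min\{N,(W^\star-\sum_it_i)^+\}$.*

*(i) If the test accepts, it returns a plan with $\sum_i(t_i-v_i)^+\le\varepsilon$.*

*(ii) If it rejects with $(I,p)$, then $I\neq\emptyset$, and for all $i\in I$ and $z\in[0,1]^L$,*
$$u_i(z)\ge t_i-\tau\quad\Longrightarrow\quad p\cdot z>p\cdot y_i+\tau/N.\tag{1}$$

*(iii) Its total loss is at most $C\iota^3(1+g/\varepsilon)Nm/\varepsilon$, where $m=|I|$ if it rejects and $m=N$ otherwise.*

*Proof.* A completed stage has at most $K$ rounds, so $\Delta\ge K^{-1/2}$. Hence at most $\iota$ stages are completed, and each satisfies $(K+2)\tau\le\Delta/2$.

By Lemma 2.2, reposting lowers a utility by at most $\tau$ per round. Let $x$ be the first allocation of the test, and let $x'$ be any allocation of the test at or after the last round of stage $\Delta$. Comparing each with the average over that stage gives
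$$u_i(x_i)+2\tau\le\widehat v_i+\Delta,\qquad u_i(x_i')\ge\widehat v_i-\Delta.\tag{2}$$
For $i\in I_\Delta$, the first inequality gives $t_i-\tau>u_i(x_i)+\tau$. Lemma 2.2 now proves (ii). The second inequality shows that the current allocation and $v$ always form a plan.

Suppose stages $1,\dots,\Delta$ have passed without rejection, and let $d_i=(t_i-v_i)^+\le2$. If $d_i>2\Delta$, then $2\Delta'<d_i\le4\Delta'$ for some completed stage $\Delta'$. This forces $i\in I_{\Delta'}$, since otherwise $v_i\ge t_i-2\Delta'$. Therefore
$$\sum_id_i\le2N\Delta+\sum_{\Delta'}4\Delta'|I_{\Delta'}|\le2N\Delta+4\iota N\eta.\tag{3}$$
Taking $\Delta=\eta$ proves (i).

By (3) for the preceding stage, each round of stage $\Delta$ has loss at most $g+\varepsilon+4N\Delta$. For $\Delta=1$ this is trivial. If $\Delta$ is the last stage entered, the total loss is thus
$$O(\iota)\big((g+\varepsilon)/\Delta^2+N/\Delta\big).$$
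In all cases $N\eta/\Delta\le m$, $\Delta\ge\eta$ and $\varepsilon<12N\iota\eta$. The total is therefore $O(\iota^2)(1+g/\varepsilon)m/\eta$, which gives (iii). □

A phase $\Gamma<N$ starts only after at least $D/(4\Gamma^2)$ rounds. Since $D\ge4$, every phase that starts has $K^{-1/2}\le\Gamma\le N$, and there are at most $\iota$ phases. Appendices B and C prove the following for this range of $\Gamma$.

**Proposition A.2.** *Except with probability $4^{-\iota}$ per call, `HALVE-A` is a halving routine with $D=N^2(C\iota)^{4L+9}$.*

**Proposition A.3.** *Except with probability $4^{-\iota}$ per call, `HALVE-G` is a halving routine with $D=(NL\iota)^C$. It uses $(NL\iota)^C$ arithmetic operations per round.*

*Proof of Theorem 3.2.* The calls fail with total probability at most $HS\iota4^{-\iota}\le\delta/4$. Suppose none fails.

Posting a plan with gap at most $\Gamma/2$ loses at most $\Gamma/2+N\tau$ per round. Apart from the terms $N\tau$, which total at most $N\le\sqrt D$, phase $\Gamma$ therefore loses at most $2D/\Gamma$.

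If round $n$ lies in a phase $\Gamma<N$, the phases so far lose at most $4D/\Gamma$. This is at most $8\sqrt{Dn}$, because $n\ge D/(4\Gamma^2)$. In the first phase the corresponding bound is $\min\{Nn,2D/N\}\le\sqrt{2Dn}$. In both cases the total loss is at most $9\sqrt{Dn}$. □

## B. Proof of Proposition A.2: Many Agents

A cut (1) concerns one utility level, and the optimal levels are unknown. Searching a fine grid of levels would cost too much. We show that it suffices to guess each agent's utility change within a factor of two, because concavity makes every smaller step informative about the guessed level.

### B.1. The Routine

Set $\gamma=\Gamma/(8N)$ and $\mathcal L=\{\pm2^{-j}:j\ge0,\ 2^{-j}>\gamma/2\}$, so that $|\mathcal L|=O(\iota)$. Put
$$q=|\mathcal L|^{-(L+1)},\qquad G=q\Gamma/32,\qquad\rho=\min\{G,\tau^2\}/(12N^2).$$

Let $Z=\{(\xi,\theta)\in\mathbb R^L\times[0,1]:0\le\xi\le\theta\mathbf 1\}$, and scale Lebesgue measure so that $Z$ has volume 1. For a compact convex set $Z'\subseteq Z$, let $\mathrm{Ent}_{Z'}(z)\le0$ be the largest entropy of a density on $Z'$ with mean $z$. It is $-\infty$ outside the interior of $Z'$.

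We use two standard facts.

- The function $\mathrm{Ent}_{Z'}$ is concave and upper semicontinuous. At an interior point $z$, it is attained by a density proportional to $\exp\langle\alpha,\cdot\rangle$ on $Z'$, and $\nabla\mathrm{Ent}_{Z'}(z)=-\alpha$ (see Bubeck & Eldan, 2015).
- A halfspace whose boundary contains the mean of a log-concave density has mass at most $1-1/\mathrm e$. This is Grünbaum's inequality (see Lovász & Vempala, 2007).

`HALVE-A` runs $\lceil C\iota/q^2\rceil$ *trials*. A trial starts from the current plan $(x,v)$ and draws independent uniform levels $\sigma_i\in\mathcal L$. To a point $z_i=(\xi_i,\theta_i)\in Z$ it associates the bundle and target
$$y_i=(1-\theta_i)x_i+\xi_i\in[0,1]^L,\qquad t_i=v_i+\theta_i\sigma_i .$$
Let $\mathcal C$ be the polytope of all $z\in Z^N$ with $\sum_iy_i\le\omega$ and $\sum_i\theta_i\sigma_i\ge G$. The trial sets $Z_i=Z$ for all $i$ and repeats the following steps.

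1. Choose $z\in\mathcal C$ maximizing $\Psi=\sum_i\mathrm{Ent}_{Z_i}(z_i)$. If $\mathcal C$ is empty or $\Psi<-N(L+1)\ln(1/\rho)$, abandon the trial.
2. Call `TEST`$(y,t,G/2)$. If it accepts, adopt the returned plan and end the trial.
3. If it rejects with $(I,p)$, define for each $i\in I$ the linear form
$$\ell_i(\xi,\theta)=p\cdot\xi-\theta\Big(\frac{p\cdot\xi_i}{\theta_i}+\frac\tau N\Big),$$
and replace $Z_i$ by $Z_i\cap\{\ell_i\ge\ell_i(z_i)\}$.

In step 3, $\theta_i>0$ because $z_i$ is an interior point. By Lemma A.1(i), an acceptance raises the plan's value by at least $G/2$.

### B.2. The Loss of a Trial

**Lemma B.1.** *A rejection with set $I$ lowers $\Psi$ by at least $|I|/3$.*

*Proof.* Let $z,z'$ be the maximizers before and after the cuts, with values $\Psi,\Psi'$. We may assume $\Psi'>-\infty$. Let $f_i\propto\exp\langle\alpha_i,\cdot\rangle$ and $f_i'$ be the corresponding densities. Optimality of $z$ gives $\sum_i\langle\alpha_i,z_i'-z_i\rangle\ge0$. Hence
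$$\sum_i\mathrm{KL}(f_i'\|f_i)=\Psi-\Psi'-\sum_i\langle\alpha_i,z_i'-z_i\rangle\le\Psi-\Psi'.$$
For $i\in I$, the support of $f_i'$ has $f_i$-mass at most $1-1/\mathrm e$. Thus $\mathrm{KL}(f_i'\|f_i)\ge-\ln(1-1/\mathrm e)>1/3$. □

Since $\ln(1/\rho)=O(L\iota)$, the numbers $m$ of Lemma A.1(iii) sum to $O(NL^2\iota)$ over a trial. Every test has $g\le\Gamma$ and $\varepsilon=q\Gamma/64$. A trial therefore loses $O(L^2\iota^4q^{-2}N^2/\Gamma)$, and all trials together lose
$$O(L^2\iota^5q^{-4}N^2/\Gamma)\le N^2(C\iota)^{4L+9}/\Gamma.\tag{4}$$

### B.3. The Success of a Trial

Call the levels $\sigma$ *lucky* if there is a point $z^\circ\in Z^N$ with two properties:

- Its bundles sum to at most $\omega$, and $\sum_i\theta_i^\circ\sigma_i\ge2G$.
- Each $z_i^\circ$ is either zero, or equals $\theta_i^\circ(\zeta_i,1)$ for a bundle $\zeta_i\in[0,1]^L$ with $u_i(\zeta_i)\ge v_i+\sigma_i$.

All $N$ guesses are correct only with exponentially small probability. The next lemma avoids this by splitting the optimal reform into reforms of at most $L+1$ agents, using a conformal decomposition (Rockafellar, 1969).

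**Lemma B.2.** *If the gap exceeds $\Gamma/2$, the levels are lucky with probability at least $q/2$.*

*Proof.* Let $x^\star$ maximize $W$, and put $w_i=x_i^\star-x_i$. Set $d_i=u_i(x_i^\star)-v_i$ if this number has absolute value at least $\gamma$, and $d_i=-\gamma$ otherwise. Then
$$u_i(x_i^\star)\ge v_i+d_i,\qquad\gamma\le|d_i|\le1,\qquad\sum_id_i>\Gamma/2-2N\gamma=\Gamma/4.$$
Let $\sigma_i^\star\in\mathcal L$ satisfy $1\le d_i/\sigma_i^\star<2$, and put $\zeta_i=x_i+(\sigma_i^\star/d_i)w_i$. Concavity gives $u_i(\zeta_i)\ge v_i+\sigma_i^\star$.

Consider the cone of vectors $\mu\in\mathbb R_+^N$ satisfying one constraint for each good $l$. The constraint is $\sum_i\mu_iw_{il}\ge0$ if $\sum_iw_{il}\ge0$, and $\sum_i\mu_iw_{il}\le0$ otherwise. This cone is pointed and contains $\mathbf 1$. Hence $\mathbf 1=\sum_j\mu^j$ for finitely many vectors $\mu^j$ on extreme rays. An extreme ray has $N-1$ independent tight constraints, so each $\mu^j$ has at most $L+1$ nonzero coordinates.

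Let $g_j=\sum_i\mu_i^jd_i$ and $g_+=\sum_j(g_j)^+>\Gamma/4$. Select $j$ if $g_j>0$ and $\sigma_i=\sigma_i^\star$ throughout the support of $\mu^j$. Let $\mu\in[0,1]^N$ be the sum of the selected vectors, and put $X=\sum_i\mu_id_i$. Then $0\le X\le g_+$ and $\mathbb EX\ge qg_+$. It follows that $X\ge qg_+/2$ with probability at least $q/2$.

On this event, put $\theta_i^\circ=\mu_id_i/(2\sigma_i^\star)\in[0,1]$ and $z_i^\circ=\theta_i^\circ(\zeta_i,1)$. Whenever $z_i^\circ\ne0$, we have $\sigma_i=\sigma_i^\star$. So the second property holds, and $\sum_i\theta_i^\circ\sigma_i=X/2\ge2G$.

The bundle of $z_i^\circ$ is $x_i+\mu_iw_i/2$. By the sign constraints, each coordinate of $\sum_i\mu_iw_i$ lies between zero and the same coordinate of $\sum_iw_i$. Each coordinate of the total bundle thus lies between those of $\sum_ix_i$ and $\sum_ix_i^\star$, so the total is at most $\omega$. □

**Lemma B.3.** *A trial with lucky levels is never abandoned.*

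*Proof.* Define
$$Y_i=(1-(N+1)\rho)z_i^\circ+N\rho\,(0,1)+\rho Z\subseteq Z.$$
This set has volume $\rho^{L+1}$ and lies within $2N\rho$ of $z_i^\circ$ in the sup norm.

The point $(0,1)$ has bundle zero. So the bundles of any point of $\prod_iY_i$ sum to at most $(1-N\rho)\omega+N\rho\mathbf 1\le\omega$. Such a point also has $\sum_i\theta_i\sigma_i\ge2G-2N^2\rho\ge G$. Thus $\prod_iY_i\subseteq\mathcal C$.

We claim that no cut removes a point of $Y_i$. Suppose the test at $z$ rejects with $i\in I$. Concavity gives $u_i(y_i)\ge(1-\theta_i)v_i\ge t_i-2\theta_i$. Applying (1) to the bundle $y_i$ shows that $u_i(y_i)<t_i-\tau$. Hence $\theta_i>\tau/2$, and
$$\ell_i(z_i)=-\theta_i\tau/N<-\tau^2/(2N).$$

Next, $\ell_i(z_i^\circ)\ge0$. This is clear if $z_i^\circ=0$. Otherwise the bundle $(1-\theta_i)x_i+\theta_i\zeta_i$ has utility at least $t_i$. Then (1) gives $\theta_i\,p\cdot\zeta_i>p\cdot\xi_i+\tau/N$, and dividing by $\theta_i\le1$ gives $\ell_i(\zeta_i,1)>0$.

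The form $\ell_i$ is 3-Lipschitz in the sup norm. On $Y_i$ it is therefore at least $-6N\rho\ge-\tau^2/(2N)$, which proves the claim.

The uniform densities on the sets $Y_i$ now show that $\Psi\ge-N(L+1)\ln(1/\rho)$ throughout the trial. □

*Proof of Proposition A.2.* By Lemmas B.1 and B.3, a lucky trial ends in acceptance, and so raises the value by at least $q\Gamma/64$. No trial lowers the value. While the gap exceeds $\Gamma/2$, each trial is lucky with conditional probability at least $q/2$, and $32/q$ lucky trials bring the gap down to $\Gamma/2$. By a Chernoff bound, $\lceil C\iota/q^2\rceil$ trials suffice except with probability $4^{-\iota}$. The loss bound is (4). □

## C. Proof of Proposition A.3: Many Goods

In this appendix, "polynomial" means at most $(NL\iota)^C$. Let
$$\mathcal U=\{t\in\mathbb R^N:\text{some }x\in\mathcal F\text{ has }u_i(x_i)\ge t_i\text{ for all }i\}.$$
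This set is closed, convex and downward closed. For the ellipsoid method with central and shallow cuts, see Grötschel et al. (1988, Chapter 3).

### C.1. Reaching a Utility Vector

**Lemma C.1.** *Given $t\in\mathbb R^N$ and $\varepsilon\in(0,N]$, one can either find a plan with $\sum_i(t_i-v_i)^+\le\varepsilon$ or correctly conclude that $t\notin\mathcal U$. This takes $O(N^2L^2\iota)$ calls to `TEST`$(\cdot,t,\varepsilon)$.*

*Proof.* If some $t_i>1$, then $t\notin\mathcal U$. Otherwise run the ellipsoid method in $\mathbb R^{NL}$, starting from the ball circumscribed about the unit cube.

If the center $y$ is outside $\mathcal F$, cut with a violated constraint. If $y\in\mathcal F$, call `TEST`$(y,t,\varepsilon)$ and stop if it accepts. On a rejection, choose $i\in I$ and keep the halfspace $\{y':p\cdot y_i'\ge p\cdot y_i\}$.

Suppose $x\in\mathcal F$ attains $t$, and put $\mu=\tau/N$. The cube $(1-\mu)x+\mu[0,1/N]^{NL}$ lies in $\mathcal F$. By (1), each of its points $y'$ satisfies $p\cdot y_i'\ge p\cdot x_i-\mu>p\cdot y_i$, so the cube survives every cut. The volume bound for the ellipsoid method then forces an acceptance within $O(N^2L^2\iota)$ steps. □

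### C.2. Evaluating the Frontier

Let $(x,v)$ be the input plan, and put $\overline W=\sum_iv_i+2\Gamma$. For $a\in\mathbb R^N$ and $\ell\in\mathbb R$, let $t(a,\ell)$ be the translate of $a$ along $\mathbf 1$ whose coordinates sum to $\overline W-\ell$. Define
$$f(a)=\min\{\ell:t(a,\ell)\in\mathcal U\}.$$

The function $f$ is finite, and it is convex because $t(a,\ell)$ is affine. It is $2N$-Lipschitz, because $t(a',\ell+2N\|a-a'\|_2)\le t(a,\ell)$. Its minimum is $f^\star=\overline W-W^\star\in[\Gamma,2\Gamma]$, attained at the optimal utility vector $a^\star\in[0,1]^N$.

Fix an inverse-polynomial $\kappa\in(0,1)$. To evaluate $f(a)$, try $\ell=\Gamma,(1+\kappa)\Gamma,(1+\kappa)^2\Gamma,\dots$ in turn. For each $\ell$, apply Lemma C.1 to $t(a,\ell)$ with $\varepsilon=\kappa\min\{\ell,N\}/N$. Let $\widehat f(a)$ be the first $\ell$ that produces a plan $(x',v')$.

For this $\ell$ we have $v'\ge t(a,(1+\kappa)\ell)$, so $f(a)\le(1+\kappa)\ell$. Also, either $\ell=\Gamma\le f(a)$, or the preceding attempt showed that $f(a)>\ell/(1+\kappa)$. Therefore
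$$\frac{f(a)}{1+\kappa}\le\widehat f(a)\le(1+\kappa)f(a),\qquad\sum_iv_i'\ge\overline W-(1+\kappa)^2f(a).\tag{5}$$

Every test used here has $g\le\min\{\ell,N\}$. Hence $g/\varepsilon\le N/\kappa$ and $1/\varepsilon\le N/(\kappa\Gamma)$. By Lemma A.1(iii), an evaluation loses at most a polynomial times $1/\Gamma$, provided that $\log(f(a)/\Gamma)$ is polynomial.

### C.3. Minimizing with Relative Errors

The next lemma adapts the method of obtaining cuts from function values (Nemirovski & Yudin, 1983; Lee et al., 2018) to relative errors.

**Lemma C.2.** *There is an inverse-polynomial $\kappa\le1/20$ and a polynomial-time algorithm with the following property. Given evaluations satisfying (5), it evaluates a point with $f\le f^\star+\Gamma/4$, except with probability $4^{-\iota}$. All evaluated points have $\log(f/\Gamma)=O(N^2\iota)$.*

*Proof.* Let $\mathcal T$ be the ball of radius $\Gamma/(16N)$ about $a^\star$. On this ball $f\le f^\star+\Gamma/8$. We run $m=\lceil CN^2\iota\rceil$ ellipsoid steps, starting from the ball of radius $2N$ about the origin, and we evaluate every center.

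Use coordinates in which the current ellipsoid is the unit ball. Each step keeps a halfspace $\{z:\langle\nu,z\rangle\le1/(4N)\}$, where $\nu$ is a unit vector. The shallow-cut update multiplies the volume by $\exp(-\Omega(1/N))$, and the new ellipsoid lies in the ball of radius 2.

In the original coordinates, all ellipsoids thus lie within distance $2N\cdot3^m$ of the origin. So $f\le2^{\Lambda-1}\Gamma$ on all of them, for a known integer $\Lambda=O(N^2\iota)$. Set
$$\beta=\frac1{8N^2},\qquad\alpha=\frac\beta{19},\qquad d=\frac1{16N^2\Lambda},\qquad\rho=\frac{\alpha d}{32},\qquad\kappa=\frac{\alpha\rho}{128N}.$$

The final ellipsoid has smaller volume than $\mathcal T$. It therefore suffices to construct a cut that keeps $\mathcal T$ whenever $\mathcal T$ lies in the unit ball and $f(0)>f^\star+\Gamma/4$. Since $f^\star\le2\Gamma$, we then have $f\le\frac{17}{18}f(0)$ on $\mathcal T$.

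*Step 1: choosing a nearby point.* For $0\le j\le\Lambda$, let $R_j=(1+j/\Lambda)/(8N)$, and let $M_j$ be the maximum of $f$ on the $\ell_1$-ball of radius $R_j$. This maximum is attained at one of the $2N$ vertices. Evaluate all of them, and let $\widehat M_j$ be the largest result.

Since $\widehat M_\Lambda\le2^\Lambda\widehat M_0$, some $j$ has $\widehat M_{j+1}\le2\widehat M_j$. Put $M=M_j$, and let $\bar a$ be the vertex that gave $\widehat M_j$. By (5),
$$M_{j+1}\le4M,\qquad f(\bar a)\ge(1-2\kappa)M,\qquad\|\bar a\|_2\le1/(4N).$$

For $z\in\mathcal T$, we have $\|\beta z\|_1\le R_j$. Convexity gives
$$M\ge f(-\beta z)\ge f(0)+\beta(f(0)-f(z))\ge(1+\beta/18)f(0).$$
Thus $f(z)\le f(0)\le(1-\alpha)M$, and so $f(\bar a)-f(z)\ge\alpha M/2$.

*Step 2: separating it from $\mathcal T$.* The Euclidean ball of radius $2d$ about $\bar a$ lies in the $\ell_1$-ball of radius $R_{j+1}$, where $0\le f\le4M$. Hence $f$ is $(4M/d)$-Lipschitz within distance $d$ of $\bar a$.

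Let $U$ and $U'$ be uniform on the unit ball and the unit sphere, respectively. By the divergence theorem (as in Flaxman et al., 2005),
$$w:=\mathbb E\,\nabla f(\bar a+\rho U)=\frac N\rho\,\mathbb E\big[f(\bar a+\rho U')U'\big].$$
Averaging the subgradient inequality at $\bar a+\rho U$ gives, for all $z\in\mathcal T$,
$$\langle w,\bar a-z\rangle\ge f(\bar a)-f(z)-8\rho M/d\ge\alpha M/4.$$

Form an estimate $\widehat w$ by sampling $U'$ and using $\widehat f$ in place of $f$. The evaluation errors contribute at most $4\kappa MN/\rho=\alpha M/32$. The exact summands have norm at most $4MN/\rho$. By Hoeffding's inequality, polynomially many samples make the sampling error at most $\alpha M/32$, except with probability $4^{-\iota}/m$.

Since $\|\bar a-z\|_2\le2$, we obtain $\langle\widehat w,\bar a-z\rangle>0$ for all $z\in\mathcal T$. So $\widehat w\ne0$, and the cut with $\nu=\widehat w/\|\widehat w\|_2$ keeps $\mathcal T$. If $\widehat w=0$ at some step, the algorithm simply stops. A union bound over the $m$ steps completes the proof. □

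*Proof of Proposition A.3.* `HALVE-G` runs the algorithm of Lemma C.2 with the evaluations of Appendix C.2, and returns the plan of highest value found. By (5), that value is at least
$$\overline W-(1+\kappa)^2(f^\star+\Gamma/4)\ge W^\star-\Gamma/2.$$
There are polynomially many evaluations, and each loses at most a polynomial times $1/\Gamma$. Apart from posting allocations and averaging ratings, the whole call uses polynomially many operations. □

## D. Proof of Theorem 3.3

We adapt the quasi-optimism argument of Lee & Oh (2025) to rewards that are themselves being optimized. In this appendix, $r_h=W_h^\star/N$, and $V^\star$ and $V^\pi$ denote values for these normalized rewards.

On $\mathcal E$ and the event of Theorem 3.2, we have $|\widehat r_h(s)-r_h(s)|\le a/\sqrt{n_h(s)}$. Hence
$$0\le r_h^k(s)-r_h(s)\le\min\{1,\ 2a/\sqrt{n_h(s)}\}.\tag{6}$$

Let $\varphi(z)=(1-\lambda)z+\lambda z^2/(2H)$, whose slope on $[0,H]$ lies in $[1-\lambda,1]$. Put $U_h=\varphi(V_h^\star)$. At a given $(h,s,b)$, write $P$, $\widehat P$ and $n$ for the kernel, its estimate and its count. Let $\mathrm{Var}_h$ be the variance of $V_{h+1}^\star$ under $P$. Then
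$$PU_{h+1}=\varphi(PV_{h+1}^\star)+\tfrac\lambda{2H}\mathrm{Var}_h.\tag{7}$$

Apply Bernstein's inequality to $U_{h+1}$, whose variance is at most $\mathrm{Var}_h$, and to each entry of $P$. Together with the AM–GM inequality, this shows that with probability at least $1-\delta/4$,
$$|(\widehat P-P)U_{h+1}|\le\tfrac\lambda{2H}\mathrm{Var}_h+\tfrac cn,\qquad(\widehat P-P)X\le\tfrac1HPX+\tfrac{CH^2S\iota}n\tag{8}$$
for all $(k,h,s,b)$ and all $X\in[0,H]^S$.

**Quasi-optimism.** We claim that $V_h^k\ge U_h$, which is trivial at $H+1$. Assume it at $h+1$, and take an optimal action at $(h,s)$. By (6)–(8),
$$r_h^k+\widehat PV_{h+1}^k+c/n\ge r_h+\varphi(PV_{h+1}^\star)\ge\varphi(V_h^\star).$$
Since $U_h\le H$, the claim follows. Thus $X_h:=V_h^k-U_h$ takes values in $[0,H]$.

**Suboptimality of $\pi^k$.** At the action of $\pi^k$, put
$$\mathrm{gap}_h=V_h^\star-r_h-PV_{h+1}^\star\ge0,\qquad\beta_h=r_h^k-r_h+(2c+CH^2S\iota)/n.$$
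We have $\varphi(V_h^\star)-\varphi(PV_{h+1}^\star)\ge(1-\lambda)(r_h+\mathrm{gap}_h)$. Combining this with (7) and (8) gives
$$X_h\le-\tfrac12\mathrm{gap}_h+\lambda+\tfrac\lambda H\mathrm{Var}_h+\beta_h+(1+\tfrac1H)PX_{h+1}.$$
Unroll this inequality, using $X_1\ge0$ and $(1+1/H)^H\le3$. The result is
$$V_1^\star-V_1^{\pi^k}=\mathbb E_{\pi^k}\sum_h\mathrm{gap}_h\le6\,\mathbb E_{\pi^k}\sum_h\big(\lambda+\tfrac\lambda H\mathrm{Var}_h+\beta_h\big).$$

Moreover, $\mathrm{Var}_h\le P[(V_{h+1}^\star)^2]-(V_h^\star)^2+2H(V_h^\star-PV_{h+1}^\star)$. Both differences telescope, so $\mathbb E_{\pi^k}\sum_h\mathrm{Var}_h\le2H^2$. Therefore
$$V_1^\star-V_1^{\pi^k}\le18\lambda H+6\,\mathbb E_{\pi^k}\sum_h\beta_h.\tag{9}$$

**Summation.** Along the realized trajectories, the terms $r_h^k-r_h$ sum to $O(aH\sqrt{SK})$ by (6), and the terms $1/n$ sum to $O(HSB\iota)$.

For adapted variables in $[0,1]$, the sum of the conditional means is at most twice the realized sum plus $C\iota$, except with probability $4^{-\iota}$. Apply this to both kinds of term at each $h$. Summing (9) and substituting $\lambda$ and $c$ gives
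$$\sum_k(V_1^\star-V_1^{\pi^k})(s_1^k)=O\big(aH\sqrt{SK}+\iota\sqrt{H^3SBK}+\iota^2H^3S^2B\big).$$

The regret equals $N$ times this sum, plus two further terms. The first is the martingale $N\sum_k\big(V_1^{\pi^k}(s_1^k)-\sum_hr_h(s_h^k)\big)$, which is $O(NH\sqrt{K\iota})$ except with probability $4^{-\iota}$. The second is the total loss of the redistribution procedures, which is at most $AH\sqrt{SK}$ by Theorem 3.2 and Cauchy–Schwarz. The failure probabilities sum to at most $\delta$. □

## E. Proofs for Lower Bounds: Section 4

### E.1. Proof of Theorem 4.1

(i) Let $\omega=(N/2)\mathbf 1$ and $\epsilon=1/(4\sqrt K)$. Draw independent uniform signs $\chi_j$ for $j\in[N/2]$. Agents $2j-1$ and $2j$ value only good 1, with slopes $\frac12+\epsilon\chi_j$ and $\frac12-\epsilon\chi_j$. The noise is independent standard Gaussian. The market returns the equilibrium $x=e$, $p=(1,0,\dots,0)$.

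The loss of a round is $\epsilon\sum_j(1-\chi_jY_j)$, where $Y_j=e_{2j-1,1}-e_{2j,1}\in[-1,1]$. Flipping $\chi_j$ changes the law of the history by KL divergence at most $4K\epsilon^2=1/4$. By Pinsker's inequality, the total variation distance is at most $1/2$, so $\mathbb E[\chi_jY_j]\le1/2$. The expected regret is at least $K\epsilon N/4=N\sqrt K/16$.

(ii) Under the stated conditions, Domingues et al. (2021) prove an expected regret lower bound of $\sqrt{H^3SBK}/(48\sqrt6)$ for episodic MDPs. Their hard instances share a reward $r_h(s)\in\{0,1\}$ that does not depend on the action. Give every agent the utility $u_h^{(i)}(s,\cdot)\equiv r_h(s)$, and let the market return $x=e$ at uniform prices. The market then reveals nothing about the transitions, and the regret is $N$ times the regret in the MDP. □

### E.2. Proof of Theorem 4.2

The family is indexed by sets $T\subset[L]$ of size $L/2$. For a bundle $z$, let $a(z)$ and $b(z)$ be the means of its coordinates inside and outside $T$. Define
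$$u_1=\min\Big\{a,\ \frac12+\frac{a+b}4\Big\},\qquad u_2=\min\Big\{b,\ \frac12+\frac{a+b}4\Big\}.$$
Giving $T$ to agent 1 and its complement to agent 2 shows that $W^\star\ge3/2$.

Given $e$, call the agent whose endowment has the smaller mean coordinate *poor*, breaking ties in a fixed way. Let $m\le1/2$ be that mean. By symmetry, suppose agent 2 is poor. Call $e$ *typical* if $b(e_2)\le3/5$.

**An equilibrium at typical endowments.** Put $\mu=\min\{2m,3/5\}$. Let $x_2$ equal $0$ on $T$ and $\mu$ elsewhere, and let $x_1=\mathbf 1-x_2$. For $\theta\in[0,1/2]$, consider the prices under which a bundle costs $\theta a+(1-\theta)b$.

We choose $\theta$ so that $e_2$ and $x_2$ cost the same. If $2m\le3/5$, take $\theta=1/2$. Otherwise the cost of $e_2-x_2$ is nonpositive at $\theta=0$ and positive at $\theta=1/2$, so a suitable $\theta$ exists. Then $e_1$ and $x_1$ also cost the same.

Every bundle that agent 2 can afford has $b\le\mu$, so it gives her at most $\mu=u_2(x_2)$. Every bundle that agent 1 can afford satisfies
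$$(1-\theta)(a+b)\le\theta+(1-\theta)(1-\mu)+(1-2\theta)a\le(1-\theta)(2-\mu),$$
so it gives her at most $1-\mu/4=u_1(x_1)$.

Thus $x$ is an equilibrium allocation. Its welfare is $1+3\mu/4\le29/20$, so its loss is at least $1/20$. Both utilities depend on $e$ alone, and not on $T$. The market selects this equilibrium whenever $e$ is typical.

**Part (ii).** Income shares have $b(e_2)=m\le1/2$, so they are always typical.

**Part (i).** Draw $T$ uniformly. For fixed $e$, Hoeffding's inequality for sampling without replacement bounds the probability that $e$ is not typical by $\exp(-L/100)$.

Fix the planner's random seed, and simulate it using the utilities computed above. This yields endowments $e^1,\dots,e^K$ that do not depend on $T$. With probability at least $1-K\exp(-L/100)\ge1/2$, all of them are typical. In that case the real interaction coincides with the simulation and loses at least $K/20$. Losses are nonnegative, so the expected regret is at least $K/40$ for some $T$. □
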